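# A Travelling Salesman Theorem for Learning Lipschitz Functions by GD-trained Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide shallow ReLU network trained by Gradient Descent (GD) learns in the Hilbert space of its Neural Tangent Kernel (NTK), which in general does not contain the Lipschitz functions. We ask on which input sets it does, and show that these are exactly the subsets of curves of finite length. On any finite set of inputs, the worst-case NTK complexity $y^\top K^{-1}y$ of Lipschitz labels is comparable to one plus the length of the shortest tour through the inputs. For any input distribution, the worst-case approximation error is comparable to a length-penalized principal-curve objective. Constants depend only on the dimension $d$, and there are no logarithmic factors. As an application, if the minimax risk under a given input distribution is $M$, then early-stopped GD attains risk $M^{\frac{3d}{4d+2}}n^{-\frac1{2d+1}}$. For every possible $M$ there is a distribution on which no stopping rule does better.

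## 1 Introduction

A learner observes $(x_i,y_i)_{i=1}^n$. The inputs are either fixed or drawn independently from a distribution $P$ on the closed unit ball $\mathbb B\subset\mathbb R^d$, and
$$y_i=f^\star(x_i)+\varepsilon_i .$$
The target belongs to the class $\mathcal F$ of 1-Lipschitz functions $\mathbb B\to[-1,1]$. The noise is zero in Section 4 and independent standard Gaussian in Section 5. The predictor is
$$f_\theta(x)=\sum_{k=1}^m u_k(w_k^\top\bar x)_+,\qquad \bar x=\frac{(x,1)}{\sqrt{1+\|x\|^2}},\qquad\theta=(w_1,\dots,w_m).$$
It is fitted to the empirical risk $\hat L(f)=\frac1n\sum_i(f(x_i)-y_i)^2$ as in Kuzborskij and Szepesvári (2022), with step size $1/2$.

> **Algorithm 1.** For $k\le m/2$, set $u_{k+m/2}=-u_k=m^{-1/2}$ and draw $w_{0,k}=w_{0,k+m/2}\sim\mathcal N(0,I_{d+1})$ independently. Iterate $\theta_{t+1}=\theta_t-\frac12\nabla_\theta\hat L(f_{\theta_t})$.

**Remark 1.** The last coordinate of $\bar x$ acts as a bias. Some such device is needed, because on the whole sphere the odd part of a bias-free network is linear (Basri et al., 2019).

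**Prior work.** At large width, Algorithm 1 follows GD in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of the NTK (Jacot et al., 2018; Du et al., 2019). Arora et al. (2019) bound the noise-free test error by $\sqrt{y^\top K^{-1}y/n}$, where $K$ is the NTK matrix, and they control this quantity for polynomial and certain analytic targets. For a general bounded target one has $y^\top K^{-1}y\le n/\lambda_{\min}(K)$, which diverges as two inputs approach each other.

The space $\mathcal H$ has Sobolev smoothness $(d+1)/2$ (Bietti and Mairal, 2019; Chen and Xu, 2021), so it does not contain $\mathcal F$ when $d\ge2$. Kuzborskij and Szepesvári therefore replace $f^\star$ by a uniform approximation of large norm, following Bach (2017). In their reduction, the error guaranteed by a stopping rule on $\mathcal H$ is raised to a fractional power when it is passed to $\mathcal F$.

The learner, however, sees $f^\star$ only where there are inputs. This suggests a question:

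*On which input sets is every Lipschitz function already in $\mathcal H$, and what property of the inputs determines the cost when it is not?*

### 1.1 Our contribution

The relevant property is length. Let $\operatorname{mst}(X)$ be the length of a Euclidean minimum spanning tree of $X$, which is within a factor of two of the shortest tour. Theorem 1 shows that for every set $X$ of distinct inputs,
$$\sup_{f^\star\in\mathcal F}\ y^\top K^{-1}y\ \asymp\ 1+\operatorname{mst}(X),\qquad y_i=f^\star(x_i).\tag{1}$$
In particular, the complexity is $O(n^{1-1/d})$ however ill-conditioned $K$ is. It also follows that all Lipschitz functions on a compact set extend to $\mathcal H$ if and only if the set lies on a curve of finite length (Corollary 1).

Covering numbers cannot give (1). Compare $n=4^j$ equally spaced points on a segment with the $4^j$ centres of the generation-$j$ squares of the four-corner Cantor set. The two sets have comparable covering numbers at every scale. Yet (1) is of order $1$ for the first and of order $\ln n$ for the second.

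**Arbitrary distributions.** Theorem 2 determines the worst-case regularized approximation error for every $P$ and every regularization level. It is the least cost of a tree that pays for its length and for its mean squared distance to the data. The same formula gives the worst-case average training error of GD at every horizon.

**Stopping rules.** On a curve, the guarantee of any stopping rule passes from $\mathcal H$ to $\mathcal F$ with no loss in the exponent. For general $P$, Theorem 3 gives the sharp bound on early-stopped GD in terms of the minimax risk under that same $P$. GD attains the rate $n^{-2/(d+2)}$ for all $P$. On easier distributions it can lose a factor as large as $n^{d/(4d+2)}$, even with oracle stopping.

### 1.2 Related work

Spectral algorithms are known to be optimal over smoothness classes larger than the RKHS, under conditions on eigenvalue decay and embeddings (Zhang et al., 2024). Adaptation of kernel methods to low-dimensional inputs has been studied through covering numbers (Hamm and Steinwart, 2021) and Kolmogorov widths (Takhanov, 2026). Our approximation results are two-sided for each individual set or distribution. Schmidt-Hieber and Zamolodtchikov (2024) show in one dimension that least squares over the Lipschitz class adapts to an uneven design density. Theorem 3 shows that early-stopped GD does not adapt to every design.

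Our main geometric tool is the analyst's travelling salesman theorem of Jones (1990) and Okikiolu (1992). Measuring Sobolev regularity by local affine approximation goes back to Dorronsoro (1985), and Jonsson and Wallin (1984) describe Sobolev traces on Ahlfors regular sets. These are the closest antecedents of our extension lemma, which assumes no regularity of the set. We also use a standard estimate for smooth atoms (Frazier and Jawerth, 1985) and a greedy selection of balls in the manner of Mettu and Plaxton (2003). The objective in Theorem 2 is a penalized tree version of the principal curves of Kégl et al. (2000).

### 1.3 Additional discussion, limitations, and future directions

**Other kernels.** Theorems 1–3 use the kernel only through Proposition 1, so they also hold for the Laplace kernel $\frac12e^{-\|x-x'\|}$. By duality, (1) gives the order of the best constant with which the squared maximum mean discrepancy controls the squared bounded-Lipschitz norm of signed measures on $X$.

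**Dimension.** The lower bound in (1) has an absolute constant. The upper constant from our proof grows rapidly with $d$, and we do not know whether it can be made polynomial.

**Scope.** The results concern the kernel regime, and Proposition 3 transfers them to polynomial widths over polynomial horizons. The distribution in the lower bound of Theorem 3 depends on $n$.

### 1.4 Organization

Section 2 fixes notation and Section 3 outlines the argument. Sections 4 and 5 state the results, which are proved in Section 6 and Appendix A.

## 2 Definitions and notation

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d$. We write $\|f\|_P^2=\int f^2\,dP$. The empirical input distribution is $P_n$, and $\|\cdot\|_n$ is the root mean square over the sample. The Sobolev space $W^s$ on $\mathbb R^d$ has squared norm $\int(1+\|\xi\|^2)^s|\hat g(\xi)|^2d\xi$.

The letter $Z$ denotes a nonempty finite subset of $\mathbb B$, and
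$$\tau(Z)=1+\operatorname{mst}(Z).$$
We have $\tau(Z)\lesssim|Z|^{1-1/d}$ (Few, 1955). For a nonempty compact set $E$, let $\ell(E)\in[0,\infty]$ be the infimum of the lengths of curves containing $E$. Every 1-Lipschitz function from a subset of $\mathbb B$ to $[-1,1]$ extends to a member of $\mathcal F$.

For a closed ball $B=B(z,r)$, write $r_B=r$ and $2B=B(z,2r)$. A *packing* is a finite family of balls, centred in $\mathbb B$ and of radius at most 2, whose doubles are pairwise disjoint.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,1)$, vanishes outside $B(0,2)$, and has $\|\nabla\phi\|\le2$. Put $\phi_B(x)=\phi((x-z)/r)$. For any packing,
$$\textstyle\sum_B\alpha_B\phi_B\in\mathcal F\quad\text{whenever all }|\alpha_B|\le r_B/4.\tag{2}$$

### 2.1 Basics of the tangent kernel space

Let $\vartheta$ be the angle between $\bar x$ and $\bar x'$. The NTK is
$$\kappa(x,x')=\bar x^\top\bar x'\ \mathbb P_w(w^\top\bar x>0,\ w^\top\bar x'>0)=\frac{(\pi-\vartheta)\cos\vartheta}{2\pi}.$$
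Let $\mathcal H$ be its RKHS on $\mathbb B$, and write $\kappa_x=\kappa(x,\cdot)$ and $K_{ij}=\kappa(x_i,x_j)$. The eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $K/n$ lie in $[0,\frac12]$. If $K$ is invertible, $y^\top K^{-1}y$ is the least squared norm of an interpolant in $\mathcal H$. The infinite-width iterates are
$$f^\kappa_0=0,\qquad f^\kappa_{t+1}=f_t^\kappa-\frac1n\sum_i(f_t^\kappa(x_i)-y_i)\kappa_{x_i}.$$

For a finite measure $P$, the regularized approximation error is
$$A_P(f,\lambda)=\min_{h\in\mathcal H}\big\{\|f-h\|_P^2+\lambda\|h\|_{\mathcal H}^2\big\}.$$
It increases with $P$. It is also a quadratic form in $f$, being the squared distance from $(f,0)$ to a closed subspace of $L^2(P)\oplus\mathcal H$. Hence, for independent uniform signs $\xi_i$,
$$\textstyle\mathbb E\,A_P(\sum_i\xi_if_i,\lambda)=\sum_iA_P(f_i,\lambda).\tag{3}$$

## 3 Sketch of the Analysis

In $\mathcal H$, a smooth bump of height $a$ and width $r$ has squared norm of order $a^2/r$. Across a gap of length $r$, a Lipschitz function can change by $r$, which therefore costs $r$. This is why length appears.

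For the lower bound, we give each single-linkage cluster of the inputs a random offset proportional to the gap that isolates it. The offsets sum to a Lipschitz function. By (3) their costs add up, and by Kruskal's algorithm the total is at least of order $\operatorname{mst}(X)$.

For the upper bound, piecewise constant approximation could pay the whole length at every scale. Instead we extend $f$ to the spanning tree and approximate it by affine functions whose gradients point along chords of the tree. The correction between scales $r$ and $r/2$ has height $\beta r$, where $\beta$ measures how far the *graph* of $f$ over the tree is from a line. Its cost is $\beta^2r$. That graph is connected and its length is comparable to that of the tree, so the theorem of Jones and Okikiolu sums these costs.

## 4 Main results

We use two facts about the kernel. Both are essentially known (Bach, 2017; Bietti and Mairal, 2019), and Appendix A proves them in our normalization.

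**Proposition 1.**

(i) $\|\kappa_x\|^2_{\mathcal H}=\frac12$ and $\|\kappa_x-\kappa_{x'}\|_{\mathcal H}^2\le\|x-x'\|$. Thus $|h(x)-h(x')|^2\le\|x-x'\|\,\|h\|_{\mathcal H}^2$ for $h\in\mathcal H$.

(ii) Every $g\in C_c^\infty(\mathbb R^d)$ restricts to a member of $\mathcal H$, with $\|g\|_{\mathcal H}\lesssim\|g\|_{W^{(d+1)/2}}$.

By (ii), $K$ is invertible whenever the inputs are distinct.

### 4.1 Fixed design

**Theorem 1.** There is an absolute constant $c_0>0$ such that, for every set $X=\{x_1,\dots,x_n\}\subset\mathbb B$ of distinct points and labels $y_i=f^\star(x_i)$,
$$c_0\,\tau(X)\ \le\ \sup_{f^\star\in\mathcal F}y^\top K^{-1}y\ \lesssim\ \tau(X).$$

**Corollary 1.** For every nonempty compact $E\subset\mathbb B$,
$$\sup_{f\in\mathcal F}\ \inf\big\{\|h\|_{\mathcal H}^2:\ h=f\text{ on }E\big\}\ \asymp\ 1+\ell(E).$$
Every Lipschitz function on $E$ extends to a member of $\mathcal H$ if and only if $\ell(E)<\infty$.

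### 4.2 Arbitrary input distributions

Define the tree cost
$$\mathcal T_P(\lambda)=\inf_Z\Big\{\int\operatorname{dist}(x,Z)^2\,dP(x)+\lambda\,\tau(Z)\Big\}.$$

**Theorem 2.** For every probability measure $P$ on $\mathbb B$ and every $\lambda\in(0,1]$,
$$\sup_{f\in\mathcal F}A_P(f,\lambda)\asymp\mathcal T_P(\lambda).$$

**Corollary 2.** For any inputs, noise-free labels, and any $T\ge1$,
$$\sup_{f^\star\in\mathcal F}\ \frac1T\sum_{t<T}\hat L(f^\kappa_t)\asymp\mathcal T_{P_n}(1/T).$$
For distinct inputs $X$, also $\sup_{f^\star\in\mathcal F}\sum_{t\ge0}\hat L(f_t^\kappa)\asymp\tau(X)$.

## 5 Implications for stopping rules

Here the design is random, the noise is standard Gaussian, and $n$ exceeds a constant depending on $d$.

### 5.1 Inputs on a curve

Suppose that $P$ is supported on a curve of length $\ell$. By Corollary 1, the sample has the same law as one generated by some $h\in\mathcal H$ with $\|h\|_{\mathcal H}^2\lesssim1+\ell$. So if a stopping rule guarantees excess risk $(1+R)\epsilon_n$ whenever $\|h\|_{\mathcal H}^2\le R$, it guarantees $O((1+\ell)\epsilon_n)$ on $\mathcal F$. This includes rules that inspect the labels.

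For a general distribution, Theorem 2 gives the following bound.

**Proposition 2.** For every $P$, every $f^\star\in\mathcal F$, every $Z'$, and every $1\le T\le n/\ln n$,
$$\mathbb E\|f_T^\kappa-f^\star\|_P^2\lesssim\mathcal T_P(1/T)+\frac1n\Big(|Z'|+T\int\operatorname{dist}(x,Z')\,dP\Big).$$

On a curve with $1+\ell\le n/\ln^3n$, take $T\asymp(1+\ell)^{1/3}n^{2/3}$ and about $\sqrt{(1+\ell)T}$ equally spaced points for $Z'$. This gives risk $O(((1+\ell)/n)^{2/3})$, with no smoothness assumption on the curve.

### 5.2 Comparison with the minimax risk of the same distribution

Let
$$M_n(P)=\inf_{\hat f}\sup_{f^\star\in\mathcal F}\mathbb E\|\hat f-f^\star\|_P^2,\qquad\rho_n(M)=M^{\frac{3d}{4d+2}}\,n^{-\frac1{2d+1}},$$
where the estimator may depend on $P$. Lemma 6 below implies $1/n\lesssim M_n(P)\lesssim n^{-2/(d+2)}$.

**Theorem 3.**

(i) For every $P$ there is $T\le n$, depending only on $d$, $n$ and $M_n(P)$, such that
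$$\sup_{f^\star\in\mathcal F}\mathbb E\|f_T^\kappa-f^\star\|_P^2\lesssim\rho_n(M_n(P)).$$

(ii) For every $M\in[1/n,n^{-2/(d+2)}]$ there are $P$ with $M_n(P)\asymp M$ and $f^\star\in\mathcal F$ such that
$$\mathbb E\inf_{t\ge0}\|f_t^\kappa-f^\star\|_P^2\gtrsim\rho_n(M).$$

The infimum in (ii) is inside the expectation, so it covers even rules that know $f^\star$. The ratio $\rho_n(M)/M$ equals $1$ at $M=n^{-2/(d+2)}$ and $n^{d/(4d+2)}$ at $M=1/n$.

A routine linearization relates these statements to Algorithm 1.

**Proposition 3.** Fix a sample, an integer $T\ge1$ and $\nu\ge1$. Put $Y=\|y\|_n$ and $\delta=(TY+\sqrt\nu)/\sqrt m$. If $T\delta$ is below a positive constant depending on $d$, then with probability at least $1-e^{-\nu}$ over $\theta_0$,
$$\max_{t\le T}\ \sup_{x\in\mathbb B}|f_{\theta_t}(x)-f_t^\kappa(x)|\lesssim YT^2\delta.$$

## 6 Proofs

### 6.1 Extension from a spanning tree

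An *atom* of a ball of radius $r$ is a smooth function $\psi$ supported in that ball, with $|\partial^\alpha\psi|\lesssim r^{-|\alpha|}$ for $|\alpha|\le d+1$.

**Lemma 1.** Let $\psi_i$ be finitely many atoms of balls with radii $r_i\lesssim1$. Suppose that for each integer $j$, the balls with $r_i\in(2^{-j-1},2^{-j}]$ cover each point $\lesssim1$ times. Then
$$\textstyle\|\sum_ia_i\psi_i\|_{\mathcal H}^2\lesssim\sum_ia_i^2/r_i .$$

*Proof.* Put $s=(d+1)/2$. Let $g_j$ be the part of the sum at scale $2^{-j}$, and let $b_j^2$ be the corresponding part of $\sum a_i^2/r_i$. Integrating the bounds on the derivatives of order at most $2s$, and using bounded overlap, gives
$$\|g_j\|_{W^0}\lesssim2^{-js}b_j,\qquad\|g_j\|_{W^{2s}}\lesssim2^{js}b_j.$$
For $j\le j'$, it follows that
$$|\langle g_j,g_{j'}\rangle_{W^s}|\le\|g_j\|_{W^{2s}}\|g_{j'}\|_{W^0}\lesssim2^{-(j'-j)s}b_jb_{j'}.$$
Thus $\|\sum g_j\|^2_{W^s}\lesssim\sum b_j^2$, and Proposition 1(ii) completes the proof. ∎

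For $G\subset\mathbb R^{d+1}$ and a dyadic cube $Q$ with concentric triple $3Q$, let
$$\beta_G(Q)=\frac1{\operatorname{diam}Q}\ \inf_{\text{lines }L}\ \sup_{p\in G\cap3Q}\operatorname{dist}(p,L),$$
with value zero if $G\cap3Q$ is empty. Note that $\beta_G(Q)\lesssim1$.

**Theorem 4 (Jones, 1990; Okikiolu, 1992).** If $G\subset\mathbb R^{d+1}$ is compact and connected, then
$$\sum_{Q\text{ dyadic}}\beta_G(Q)^2\operatorname{diam}Q\lesssim\operatorname{length}(G),$$
where length is one-dimensional Hausdorff measure.

**Lemma 2 (Extension).** For every $Z$ and $f\in\mathcal F$ there is $h\in\mathcal H$ with
$$\|h\|_{\mathcal H}^2\lesssim\tau(Z),\qquad|h(x)-f(x)|\lesssim\operatorname{dist}(x,Z)\quad(x\in\mathbb B).$$

*Proof.* Let $\Gamma$ be the union of a minimum spanning tree of $Z$ and a diameter of $\mathbb B$ through a point of $Z$. Write $\hat x=(x,f(x))$ and $G=\{\hat x:x\in\Gamma\}$. Then $G$ is compact and connected, with length at most $\sqrt2\,(2+\operatorname{mst}(Z))$.

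**Local affine functions.** Fix a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For $j\ge0$ let $r_j=2^{-j}$. For $q=(j,k)$ with $k\in\mathbb Z^d$, let $\varphi_q(x)=\varphi(2^jx-k)$. Let $I_j$ consist of those $q=(j,k)$ for which $\operatorname{supp}\varphi_q$ is within distance $r_j$ of $\Gamma$.

For $q\in I_j$, choose $a_q\in\Gamma$ within $r_j$ of $\operatorname{supp}\varphi_q$. Choose also $b_q\in\Gamma$ with $\|b_q-a_q\|=r_j$, which is possible because $\Gamma$ is connected and has diameter 2. Set
$$e_q=\frac{b_q-a_q}{r_j},\qquad\sigma_q=\frac{f(b_q)-f(a_q)}{r_j},\qquad F_q(x)=f(a_q)+\sigma_q\,e_q^\top(x-a_q).$$
Both $F_q$ and $f$ are 1-Lipschitz and they agree at $a_q$. Hence
$$|F_q-f|\lesssim r_j\quad\text{on }\mathbb B\cap\operatorname{supp}\varphi_q.\tag{4}$$

Fix a power of two $N\ge8\sqrt d$. Let $Q_q$ be the dyadic cube of side $Nr_j$ containing $\hat a_q$, and let $\beta_q=\beta_G(Q_q)$. Each cube arises from $\lesssim1$ indices, so Theorem 4 gives
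$$\sum_{j\ge0}\sum_{q\in I_j}\beta_q^2r_j\lesssim\tau(Z).\tag{5}$$

**Comparing consecutive scales.** Suppose that $q\in I_j$ and $q'\in I_{j+1}$ have intersecting supports, and write $r=r_j$. The points $\hat a_q,\hat b_q,\hat a_{q'},\hat b_{q'}$ lie within $8\sqrt d\,r$ of $\hat a_q$. They therefore lie in $3Q_q$, and within $O(\beta_qr)$ of a common line.

Any triangle formed by these points thus has area $\lesssim\beta_qr^2$. Since $\|\hat b_q-\hat a_q\|\ge r$, both $\hat a_{q'}$ and $\hat b_{q'}$ lie within $O(\beta_qr)$ of the line through $\hat a_q$ and $\hat b_q$.

The 2-Lipschitz affine maps
$$(x,u)\mapsto u-F_q(x),\qquad(x,u)\mapsto(I-e_qe_q^\top)(x-a_q)$$
vanish on that line, so both are $O(\beta_qr)$ at $\hat a_{q'}$ and $\hat b_{q'}$. In particular,
$$|F_{q'}(a_{q'})-F_q(a_{q'})|\lesssim\beta_qr.$$
Subtracting the values of each map at the two points, with $c=e_q^\top e_{q'}$, gives
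$$|\sigma_{q'}-c\,\sigma_q|\lesssim\beta_q,\qquad\|e_{q'}-c\,e_q\|\lesssim\beta_q.$$
Now $\|e_q-c\,e_{q'}\|=\|e_{q'}-c\,e_q\|$ and $|\sigma_q|\le1$. Therefore
$$\|\nabla F_{q'}-\nabla F_q\|=\|(\sigma_{q'}-c\,\sigma_q)e_{q'}-\sigma_q(e_q-c\,e_{q'})\|\lesssim\beta_q.$$
It follows that $\varphi_q\varphi_{q'}(F_{q'}-F_q)$ is $\beta_qr$ times an atom of a ball of radius $\sqrt d\,r$ containing $\operatorname{supp}\varphi_q$.

**Summing the corrections.** Define
$$h_J=\sum_{q\in I_0}\varphi_qF_q+\sum_{j<J}\ \sum_{q\in I_j,\ q'\in I_{j+1}}\varphi_q\varphi_{q'}(F_{q'}-F_q).$$
The first sum consists of $\lesssim1$ atoms, and each $q$ interacts with $\lesssim1$ indices $q'$. By Lemma 1 and (5), the sequence $(h_J)$ is Cauchy in $\mathcal H$, and its limit satisfies $\|h\|_{\mathcal H}^2\lesssim\tau(Z)$. Since $\beta_q\lesssim1$, we also have $|h-h_J|\lesssim r_J$ on $\mathbb B$.

If $\operatorname{dist}(x,\Gamma)\le r_J$, then $\sum_{q\in I_j}\varphi_q(x)=1$ for all $j\le J$. The sum then telescopes to $h_J(x)=\sum_{q\in I_J}\varphi_q(x)F_q(x)$, and (4) gives $|h(x)-f(x)|\lesssim r_J$. Every $x\in\mathbb B$ is within $r_0=1$ of $\Gamma$, so we conclude that $|h(x)-f(x)|\lesssim\operatorname{dist}(x,\Gamma)\le\operatorname{dist}(x,Z)$. ∎

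### 6.2 Lemmata for the lower bounds

Throughout this subsection $\lambda\in(0,1]$.

**Lemma 3.** Suppose that $f=1$ on $U$, that $f=0$ on $V$, and that $\|x-x'\|\le\Delta$ for all $x\in U$, $x'\in V$. Then, for any finite measure $P$,
$$A_P(f,\lambda)\ge\tfrac19\min\{P(U),P(V),\lambda/\Delta\}.$$

*Proof.* If $h\le\frac23$ throughout $U$, or $h\ge\frac13$ throughout $V$, the term $\|f-h\|_P^2$ gives the bound. Otherwise Proposition 1(i) gives $\Delta\|h\|_{\mathcal H}^2\ge\frac19$. ∎

**Lemma 4.** Let $P$ be a probability measure. Let $(B_z)_{z\in Z}$ be a packing with centres $z$ and radii $r_z$, such that $r_zP(B_z)\ge\lambda$ for all $z$. Then $\sup_{f\in\mathcal F}A_P(f,\lambda)\ge c_0\lambda\tau(Z)$ for an absolute constant $c_0>0$.

*Proof.* Since $\|h\|_P\le\|h\|_{\mathcal H}$, the constant function satisfies
$$A_P(1,\lambda)\ge\min_{a\ge0}\{(1-a)^2+\lambda a^2\}\ge\lambda/2.$$
It remains to obtain the term $\operatorname{mst}(Z)$.

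For $r\in\{2,1,\frac12,\dots\}$, join points of $Z$ at distance at most $r$, and let $\Pi_r$ be the partition into connected components. For $r\le1$, let $\mathcal S_r$ consist of the blocks of $\Pi_r$ that are not blocks of $\Pi_{2r}$. By Kruskal's algorithm, a minimum spanning tree has $|\Pi_r|-|\Pi_{2r}|\le|\mathcal S_r|$ edges with length in $(r,2r]$. Therefore
$$\operatorname{mst}(Z)\le2\sum_rr|\mathcal S_r|.$$

Let $U_S=\mathbb B\cap\bigcup_{z\in S}B_z$. On $U_Z$, define the finite sum
$$f=\frac18\sum_r\sum_{S\in\mathcal S_r}\xi_{r,S}\,r\,\mathbf 1_{U_S}$$
with independent uniform signs. Then $|f|\le\frac14$, and $f$ is constant on each ball. For $x\in B_z$ and $x'\in B_{z'}$ with $z\ne z'$, the packing condition gives
$$\tfrac12\|z-z'\|\le\|x-x'\|\le\tfrac32\|z-z'\|.$$
Only levels $r<\|z-z'\|$ contribute to $f(x)-f(x')$, each by at most $r/4$. Hence $|f(x)-f(x')|\le\frac12\|z-z'\|\le\|x-x'\|$, and $f$ extends to a member of $\mathcal F$.

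Let $P'$ be the restriction of $P$ to $U_Z$. For $S\in\mathcal S_r$ there are $z\in S$ and $z'\in Z\setminus S$ with $\|z-z'\|\le2r$. Their balls have radii at most $r$, and so masses at least $\lambda/r$. Lemma 3 with $\Delta=3r$ gives $A_{P'}(\mathbf 1_{U_S},\lambda)\ge\lambda/(27r)$. By (3),
$$\mathbb EA_P(f,\lambda)\ge\mathbb EA_{P'}(f,\lambda)\ge\frac\lambda{64\cdot27}\sum_rr|\mathcal S_r|\ge\frac{\lambda\operatorname{mst}(Z)}{3456}.\qquad∎$$

**Lemma 5.** Let $P$ be a probability measure and $p\in\{1,2\}$. There are packings $\mathcal B\neq\emptyset$ and $\mathcal W$ with dyadic radii such that, with $Z$ the set of centres of $\mathcal B$:

(a) $r_B^pP(B)\ge\lambda$ for $B\in\mathcal B$, and $r_B^pP(B)<\lambda$ for $B\in\mathcal W$;

(b) every $B(x,r)\in\mathcal W$ satisfies $8r\le\operatorname{dist}(x,Z)<16r$;

(c) $\int\operatorname{dist}(x,Z)^2dP\lesssim\sum_{B\in\mathcal W}r_B^2P(B)$.

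*Proof.* Call a ball centred in $\mathbb B$, with dyadic radius $r\le2$, *heavy* if $r^pP(B)\ge\lambda$. Balls of radius 2 are heavy, and heavy balls have radius at least $\lambda$. Process the radii in increasing order. At each radius, add heavy balls to $\mathcal B$ for as long as the family remains a packing. At the end, the double of any heavy ball $B(x,r)$ meets the double of a selected ball of radius at most $r$. Hence $\operatorname{dist}(x,Z)\le4r$.

For each dyadic $r$, take a maximal $r$-separated subset of $\{x\in\mathbb B:8r\le\operatorname{dist}(x,Z)<16r\}$, and the balls of radius $r$ about its points. None of these balls is heavy. Together they cover $\mathbb B\setminus Z$, and on the double of each we have $6r\le\operatorname{dist}(\cdot,Z)\le18r$. So (c) holds for this whole family.

Two of the doubles can meet only if their radii differ by a factor of at most 3, so each meets $\lesssim1$ others. Greedy colouring splits the family into $\lesssim1$ subfamilies with disjoint doubles. Take the subfamily with the largest sum $\sum r_B^2P(B)$, and let $\mathcal W$ be a finite part of it carrying at least half of that sum. ∎

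### 6.3 Proof of Theorem 1

Lemma 2 with $Z=X$ gives an interpolant of squared norm $\lesssim\tau(X)$.

For the lower bound, choose $r\le1$ so small that the balls $B(x_i,r)$ form a packing. Apply Lemma 4 with $P=P_n$ and $\lambda=r/n$. The least-norm interpolant shows that $A_{P_n}(f^\star,\lambda)\le\lambda\,y^\top K^{-1}y$, and the claim follows. ∎

### 6.4 Proof of Theorem 2

The upper bound is immediate from Lemma 2.

For the lower bound, write $\mathsf A=\sup_{f\in\mathcal F}A_P(f,\lambda)$ and apply Lemma 5 with $p=1$. Lemma 4 gives $\lambda\tau(Z)\lesssim\mathsf A$. By (c), it remains to show that $\sum_{B\in\mathcal W}r_B^2P(B)\lesssim\mathsf A$. Assign to each $B\in\mathcal W$ a point $z\in Z$ nearest to its centre, with ball $B_z\in\mathcal B$ of radius $r_z$.

**Balls with $r_B\ge r_z$.** By (b), $\phi_B$ vanishes on $B_z$, and points of $B$ and $B_z$ are at most $18r_B$ apart. By (a), $P(B_z)\ge\lambda/r_B>P(B)$. Lemma 3 therefore gives $A_P(\phi_B,\lambda)\gtrsim P(B)$. Applying (2) and (3) to $\frac14\sum\xi_Br_B\phi_B$ shows that these balls contribute $\lesssim\mathsf A$.

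**Balls with $r_B<r_z$.** For each $z$ and each dyadic $r<r_z$, there are $\lesssim1$ such balls of radius $r$, because they are disjoint and lie in $B(z,17r)$. Each contributes less than $\lambda r$ by (a). The total is $\lesssim\lambda\sum_zr_z$.

If $|Z|=1$, then $\sum_z r_z\le2$. Otherwise every $z$ is an endpoint of a tree edge, and an edge $zz'$ is longer than $r_z+r_{z'}$, so $\sum_zr_z\le\operatorname{mst}(Z)$. These balls thus contribute $\lesssim\lambda\tau(Z)\lesssim\mathsf A$. ∎

### 6.5 Excess risk analysis: common tools

Let $S:\mathcal H\to(\mathbb R^n,\|\cdot\|_n)$ be evaluation on the sample, and let $\hat\Sigma=S^*S$. Then
$$f_T^\kappa=g_T(\hat\Sigma)S^*y,\qquad g_T(\mu)=\sum_{t<T}(1-\mu)^t\le\min\{T,1/\mu\}.$$
In particular,
$$\|f_T^\kappa\|_{\mathcal H}^2\le T\|y\|_n^2.\tag{6}$$

**Proof of Proposition 2.** Let $\Sigma=\mathbb E\hat\Sigma$. We use the operator Bernstein inequality of Rudi et al. (2015, Proposition 8). For a kernel bounded by 1 and $0<\lambda'\le\|\Sigma\|$, it gives, with probability at least $1-2\delta$,
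$$\big\|(\Sigma+\lambda')^{-1/2}(\Sigma-\hat\Sigma)(\Sigma+\lambda')^{-1/2}\big\|\le2(u+\sqrt u),\qquad u=\frac{\ln(4/(\lambda'\delta))}{n\lambda'}.$$
Here $\|\Sigma\|\gtrsim1$, because $\|1\|_{\mathcal H}\lesssim1$. Take $\delta=n^{-3}$ and let $\lambda'$ be a large multiple of $\ln n/n$. With $\lambda=1/T$, outside an event of probability $2n^{-3}$ we have
$$\|g\|_P^2\lesssim\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2=:\|g\|_\lambda^2\qquad\text{for all }g\in\mathcal H.$$
The exceptional event depends only on the inputs, so by (6) it contributes $O(n^{-2})$ to the risk.

Let $h$ attain $A_P(f^\star,\lambda)$. Identifying $f^\star-h$ with its sample values,
$$f_T^\kappa-h=-(I-\hat\Sigma)^Th+g_T(\hat\Sigma)S^*(f^\star-h)+g_T(\hat\Sigma)S^*\varepsilon.$$
The inequalities $(\mu+\lambda)(1-\mu)^{2T}\le2\lambda$ and $\mu(\mu+\lambda)g_T(\mu)^2\le2\min\{1,T\mu\}$ give
$$\mathbb E_\varepsilon\|f_T^\kappa-h\|_\lambda^2\lesssim\lambda\|h\|_{\mathcal H}^2+\|f^\star-h\|_n^2+\frac1n\sum_i\min\{1,T\mu_i\}.$$
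Projecting onto the span of $\{\kappa_z:z\in Z'\}$ and using Proposition 1(i), we get
$$\sum_{i>|Z'|}\mu_i\le\frac1n\sum_i\operatorname{dist}(x_i,Z').$$
Take expectations over the inputs, add $\|h-f^\star\|_P^2$, and apply Theorem 2. ∎

**Lemma 6.** For every $P$,
$$M_n(P)\asymp\inf_Z\Big\{\int\operatorname{dist}(x,Z)^2dP+\frac{|Z|}n\Big\}.$$
Moreover, every packing satisfies
$$M_n(P)\gtrsim\sum_B\min\{r_B^2P(B),1/n\}.\tag{7}$$

*Proof.* For the upper bound, average the labels in each Voronoi cell $V$ of $Z$, and predict zero in empty cells. Replacing $f^\star$ by its cell means costs at most $\int\operatorname{dist}(x,Z)^2dP$. Given that $V$ contains $N_V$ inputs, its mean is estimated with mean squared error at most $4/(N_V+1)$. Since $P(V)\,\mathbb E(N_V+1)^{-1}\le1/n$, estimation costs at most $4|Z|/n$.

For (7) we use Assouad's method. Put $v_B=\|\phi_B\|_P^2\ge P(B)$ and $\alpha_B=\frac14\min\{r_B,(nv_B)^{-1/2}\}$. Draw the target $\sum\xi_B\alpha_B\phi_B$, which lies in $\mathcal F$ by (2).

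Flipping $\xi_B$ changes the law of the sample by Kullback–Leibler divergence $2n\alpha_B^2v_B\le\frac18$. It changes the target on $2B$ by $L^2(P)$ distance $2\alpha_B\sqrt{v_B}$. By the two-point bound, every estimator has average squared error $\gtrsim\alpha_B^2v_B$ on $2B$. Summing over the disjoint doubles proves (7).

Finally, apply (7) to both packings of Lemma 5, with $p=2$ and $\lambda=1/n$. The packing $\mathcal B$ gives $|Z|/n$, and $\mathcal W$ gives the integral. ∎

### 6.6 Proof of Theorem 3

For $M\in[1/n,n^{-2/(d+2)}]$, set
$$k=nM,\qquad\gamma=(k^{1/d}\sqrt M)^{\frac1{2d+1}}\le1,\qquad T=\lceil n\sqrt M\,\gamma^{-(d+1)}\rceil,\qquad\rho=\rho_n(M).$$
Substitution gives
$$\rho=M\gamma^{-d}\asymp\frac{k^{1-1/d}}T\asymp\frac{T\gamma\sqrt M}n,\qquad M\le\rho\le n^{-\frac2{d+2}},\qquad\frac Tn\lesssim M^{\frac d{4d+2}}.\tag{8}$$
In particular, $T\le n/\ln n$ for large $n$.

#### 6.6.1 Upper bound

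Let $M$ be the point of $[1/n,n^{-2/(d+2)}]$ nearest to $M_n(P)$, so that $M\asymp M_n(P)$. Lemma 6 gives $Z$ with $|Z|\lesssim k$ and $\int\operatorname{dist}(x,Z)^2dP\lesssim M$. Thus
$$\mathcal T_P(1/T)\lesssim M+k^{1-1/d}/T\lesssim\rho.$$

Form $Z'$ by adding to $Z$ a $(\gamma4^j\sqrt M)$-net of $\mathbb B\cap B(z,2^j\sqrt M)$, for every $z\in Z$ and every $j\ge0$ with $2^j\le1/\gamma$. Each net needs $\lesssim(\gamma2^j)^{-d}$ points, so $|Z'|\lesssim k\gamma^{-d}=n\rho$.

Given $x$, let $j\ge0$ be least such that $\operatorname{dist}(x,Z)\le2^j\sqrt M$. If $2^j\le1/\gamma$, use the corresponding net, and otherwise use $Z$ itself. In both cases
$$\operatorname{dist}(x,Z')\le\gamma4^j\sqrt M\le\gamma\sqrt M\,\big(1+4\operatorname{dist}(x,Z)^2/M\big).$$
Hence $\int\operatorname{dist}(x,Z')\,dP\lesssim\gamma\sqrt M$. Proposition 2 and (8) prove (i).

#### 6.6.2 Lower bound

**The distribution.** Fix two cubes in $\mathbb B$ with side $a\le1$, at distance at least $a$ from each other, where $a$ depends only on $d$.

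- In the first cube, place a regular grid $X_1$ with spacing $\Delta=a/\lceil k^{1/d}\rceil$ and $\lceil k^{1/d}\rceil+1$ points per side. Give each point mass $p=c_1/(T\Delta)$. The total mass is $\asymp c_1\gamma^{3d+2}$, and we choose $c_1=c_1(d)\le\frac18$ so that it is at most $\frac12$.
- In the second cube, place a regular grid $X_2$ with spacing $\delta=a\gamma\sqrt M$ and $\lceil k^{1/d}/\gamma\rceil$ points per side. Its side is at most $ak^{1/d}\sqrt M\le a$, and it has $N\asymp n\rho$ points. Spread the remaining mass uniformly over it.

Apply Lemma 6 with $Z$ the union of $X_1$ and a $\sqrt M$-net of $X_2$, so that $|Z|\lesssim k$. This gives $M_n(P)\lesssim M$. By (8), $\Delta^2p\asymp\rho/k\ge1/n$. So (7), applied to the balls of radius $\Delta/5$ about $X_1$, gives $M_n(P)\gtrsim M$.

By (8), every point mass is $\gtrsim n^{c-1}$ for some $c=c(d)>0$. Let $\mathcal E$ be the event that every empirical point mass is within a factor of two of the true one. By Chernoff's inequality and a union bound, $\mathbb P(\mathcal E)\ge\frac12$ for large $n$.

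**The signal on $X_1$ is not fitted by time $T$.** Work on $\mathcal E$, and define the quadratic form $\mathsf b(g)=\|(I-K/n)^Tg\|_n^2$. Take $z\in X_1$ and a grid neighbour $z'$. Let $h$ be the output of $T$ steps of kernel GD on the noise-free labels $\mathbf 1_{\{z\}}$. By (6) and Proposition 1(i),
$$|h(z)-h(z')|^2\le2Tp\Delta\le\tfrac14.$$
The residual at $z$ or at $z'$ is therefore at least $\frac14$ in absolute value, and $\mathsf b(\mathbf 1_{\{z\}})\ge p/32$.

For every choice of signs, the function $f_\xi=\frac\Delta2\sum_{z\in X_1}\xi_z\mathbf 1_{\{z\}}$ on $X_1\cup X_2$ extends to $\mathcal F$. On $\mathcal E$, averaging over the signs gives $\mathbb E_\xi\,\mathsf b(f_\xi)\gtrsim kp\Delta^2\asymp\rho$. Hence some deterministic choice $f^\star=f_\xi$ satisfies
$$\mathbb E[\mathsf b(f^\star)\mathbf 1_{\mathcal E}]\gtrsim\rho,\qquad\mathsf b(f^\star)\le\|f^\star\|_n^2\lesssim\rho\ \text{ on }\mathcal E.\tag{9}$$

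**The noise on $X_2$ is fitted from time $T$ on.** Let $h=\sum_{z\in X_2}\alpha_z\phi_{B(z,\delta/5)}$. Lemma 1 gives $\|h\|_{\mathcal H}^2\lesssim\sum\alpha_z^2/\delta$, while $\|h\|_n^2\gtrsim\sum\alpha_z^2/N$ on $\mathcal E$. The Courant–Fischer principle and (8) give
$$\mu_N\gtrsim\delta/N\asymp1/T.\tag{10}$$

**All stopping times at once.** Condition on inputs in $\mathcal E$. Choose an eigenbasis of $K/n$, orthonormal for $\|\cdot\|_n$, with signs such that $f^\star$ has coordinates $-v_i\le0$. The noise coordinates $\zeta_i$ are independent $\mathcal N(0,1/n)$, and
$$\|f_t^\kappa-f^\star\|_n^2=\sum_i\Big((1-\mu_i)^tv_i+\big(1-(1-\mu_i)^t\big)\zeta_i\Big)^2.$$
On $J=\{i:\zeta_i>0\}$ the two terms have the same sign. Keep the first when $t\le T$ and the second when $t\ge T$. By (10),
$$\inf_t\|f_t^\kappa-f^\star\|_n^2\gtrsim\min\Big\{\sum_{i\in J}(1-\mu_i)^{2T}v_i^2,\ \sum_{i\in J,\ i\le N}\zeta_i^2\Big\}.$$

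Given $(|\zeta_i|)$, the set $J$ is a uniformly random subset of $\{1,\dots,n\}$. By complementation, each of the two sums is at least half its value at $J=\{1,\dots,n\}$ with probability at least $\frac12$. Both events are increasing in $J$, so by Harris's inequality they hold together with probability at least $\frac14$. The Paley–Zygmund inequality gives $\sum_{i\le N}\zeta_i^2\ge N/(2n)$ with probability at least $\frac1{12}$. Consequently
$$\mathbb E_\varepsilon\inf_t\|f_t^\kappa-f^\star\|_n^2\gtrsim\min\{\mathsf b(f^\star),\rho\}\gtrsim\mathsf b(f^\star).$$
On $\mathcal E$ we have $\|\cdot\|_P^2\ge\frac12\|\cdot\|_n^2$. Integrating over $\mathcal E$ and using (9) proves (ii). ∎

## A Minor proofs

**Proof of Proposition 1.** (i) The formula for $\kappa$ gives $\kappa(x,x)=\frac12$. The derivative of $x\mapsto\bar x$ has norm at most 1, so $\vartheta\le\|x-x'\|$. Also $\vartheta\le\pi/2$, since $1+x^\top x'\ge0$. Thus
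$$\|\kappa_x-\kappa_{x'}\|_{\mathcal H}^2=1-\cos\vartheta+\frac{\vartheta\cos\vartheta}\pi\le\frac{3\vartheta}\pi\le\|x-x'\|.$$

(ii) By the feature representation of $\kappa$, the function
$$x\mapsto\mathbb E_w\big[\mathbf 1\{w^\top\bar x>0\}\,v(w)^\top\bar x\big]\tag{11}$$
lies in $\mathcal H$ and has squared norm at most $\mathbb E\|v(w)\|^2$. Write $w$ as a positive multiple of $(\omega,-b)$ with $\omega\in\mathbb S^{d-1}$. Then $\omega$ is uniform, $b$ is independent of $\omega$ with a continuous positive density $\pi_0$, and the indicator in (11) equals $\mathbf 1\{b<\omega^\top x\}$.

Let $s=(d+1)/2$. Let $F$ be the product of $g$, $\sqrt{1+\|x\|^2}$, and a fixed smooth cutoff equal to 1 on $\mathbb B$. Then $\|F\|_{W^s}\lesssim\|g\|_{W^s}$. Fourier inversion in polar coordinates gives $F(x)=\mathbb E_\omega F_\omega(\omega^\top x)$, where
$$F_\omega(b)=c_d\int_{\mathbb R}\hat F(r\omega)|r|^{d-1}e^{irb}\,dr$$
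is real and smooth. By Plancherel's theorem,
$$\mathbb E_\omega\int\big(F_\omega^2+(F_\omega')^2\big)\,db\asymp\int|\hat F(\xi)|^2\|\xi\|^{d-1}(1+\|\xi\|^2)\,d\xi\le\|F\|_{W^s}^2.$$
Fix $\chi\in C_c^\infty(-2,2)$ equal to 1 on $[-1,1]$, and set $v(w)=\big(0,\dots,0,(\chi F_\omega)'(b)/\pi_0(b)\big)$. Then (11) equals $F(x)/\sqrt{1+\|x\|^2}=g(x)$ on $\mathbb B$, and $\mathbb E\|v\|^2\lesssim\|F\|_{W^s}^2$. ∎

**Proof of Corollary 1.** Let $\Lambda$ be the supremum of $\operatorname{mst}(X)$ over finite $X\subset E$. Ordering points along a curve shows that $\Lambda\le\ell(E)$.

Choose finite sets $X_1\subset X_2\subset\cdots$ whose union is dense in $E$. If $\Lambda<\infty$, traversing each spanning tree twice gives curves of length at most $2\Lambda$. A limit of these curves, obtained by the Arzelà–Ascoli theorem, contains $E$. Hence $\ell(E)\le2\Lambda$.

The lower estimate now follows from Theorem 1. For the upper estimate, the least-norm interpolants on the sets $X_j$ have squared norms $\lesssim1+\Lambda$. A weak limit point of them agrees with $f$ on $\bigcup_jX_j$, and by continuity on $E$.

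Finally, suppose that every Lipschitz function on $E$ extends to $\mathcal H$. The least interpolation norms on finite subsets of $E$ are continuous seminorms on the Banach space with unit ball $\mathcal F$, and they are pointwise bounded. The uniform boundedness principle and Theorem 1 give $\Lambda<\infty$. ∎

**Proof of Corollary 2.** Let $v_i$ be the coordinates of $y$ in an eigenbasis of $K/n$ that is orthonormal for $\|\cdot\|_n$. Then
$$\hat L(f_t^\kappa)=\sum_i(1-\mu_i)^{2t}v_i^2,\qquad A_{P_n}(f^\star,1/T)=\sum_i\frac{v_i^2}{1+T\mu_i}.$$
For $\mu\in[0,\frac12]$ we have $\frac1T\sum_{t<T}(1-\mu)^{2t}\asymp(1+T\mu)^{-1}$, so Theorem 2 gives the first claim. For distinct inputs,
$$\sum_{t\ge0}\hat L(f_t^\kappa)\asymp\sum_iv_i^2/\mu_i=y^\top K^{-1}y,$$
and Theorem 1 gives the second. ∎

**Proof of Proposition 3.** Slabs and intersections of two half-spaces in $\mathbb R^{d+1}$ form VC classes. Hence, with probability at least $1-e^{-\nu}$, the following hold uniformly in $x,x'$:

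- the fraction of neurons with $|w_{0,k}^\top\bar x|\le2TY/\sqrt m$ is $\lesssim\delta$;
- the tangent kernel at $\theta_0$ differs from $\kappa(x,x')$ by $\lesssim\delta$.

Suppose that $\|f_{\theta_j}-y\|_n\le2Y$ for all $j\le t$, where $t<T$. This holds for $t=0$, since $f_{\theta_0}=0$. Each of these steps moves each neuron by at most $2Y/\sqrt m$. At any input, only a fraction $\lesssim\delta$ of the neurons can therefore have changed activation by step $t+1$. It follows that, uniformly in $x$,
$$f_{\theta_{t+1}}(x)=f_{\theta_t}(x)-\frac1n\sum_i(f_{\theta_t}(x_i)-y_i)\kappa(x_i,x)+O(Y\delta).$$

Subtract the recursion for $f^\kappa_t$. Since $\|I-K/n\|\le1$, we obtain $\|f_{\theta_{t+1}}-f_{t+1}^\kappa\|_n\lesssim TY\delta$. This is at most $Y$ when $T\delta$ is small, and $\|f^\kappa_{t+1}-y\|_n\le Y$, so the induction continues.

At an arbitrary $x$, the same recursion shows that the difference grows by $\lesssim TY\delta$ per step. Summing over at most $T$ steps completes the proof. ∎
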